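# A short proof of the shaping-filter theorem for the generalized first-order reset element

Claude

*Autonomous unpublished manuscript*

## Abstract

A filter in the triggering path of a reset element can suppress the harmonics that resetting creates. Hosseini, Kostić and HosseinNia (2026) gave $p$ equations on the coefficients of a stable bi-proper filter of order $p$ with nonzero static gain. Under these equations, the odd higher harmonics of a first-order reset element have a low-frequency slope of $40(p+1)$ dB/dec. The element is assumed to have a stable pole, a nonzero gain through its state, and a reset coefficient in $(-1,1)$. This note gives a short proof of their theorem. The equations say that the odd part of a single product of polynomials is a monomial, and on the imaginary axis this odd part is a factor of each harmonic amplitude. The same observation shows that the equations are also necessary for this slope.

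## 1. Introduction

In a linear controller, gain and phase cannot be assigned independently. Reset control loosens this constraint by letting the controller state jump. It began with the integrator of Clegg (1958), which led to the first-order reset element (Horowitz and Rosenbaum, 1975) and to its generalized form, the GFORE (Guo et al., 2009). The jumps produce harmonics. These are measured by the higher-order sinusoidal input describing functions (HOSIDFs) of Nuij et al. (2006), computed for reset elements by Saikumar et al. (2021).

Karbasizadeh et al. (2020, Theorem 2) showed that the higher harmonics are governed by the phase difference between the triggering signal and the base linear state, and vanish when the two are in phase. Karbasizadeh and HosseinNia (2022) stated this for a filter in the triggering path, an arrangement that Natu et al. (2026) applied to nanopositioning. Hosseini et al. (2026, Theorem 1) then found coefficient equations under which a filter of order $p$ gives a low-frequency HOSIDF slope of $40(p+1)$ dB/dec.

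Their proof, the only one I know of, takes more than twenty displayed equations. It expands the real and imaginary parts of the filter as double trigonometric sums, passes through an arctangent, takes successive limits, regroups the terms by degree, and converts the trigonometric weights into signs. A separate lemma transfers the slope to the HOSIDFs by differentiating an asymptotic equivalence.

This note proves the same theorem from the product

$$P(z)=(1+z)\,a(z)\,b(-z),$$

where $a$ and $b$ are the numerator and denominator of the filter in the variable $z=s/\omega_r$, and $\omega_r$ is the corner frequency of the element. This has three consequences. First, the coefficient equations can be read directly from $P$, so the expansions and regrouping are no longer needed. Second, the harmonic amplitudes factor exactly, so no asymptotic relation has to be differentiated. Third, the same factorization gives the slope when the equations fail.

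The theorem and the strategy of cancelling low-order coefficients belong to Hosseini et al. Their auxiliary polynomial $\Pi(\omega)$ equals $\omega_r\,\mathrm{Im}\,P(j\omega/\omega_r)$ in expanded form. The phase-difference viewpoint is that of Karbasizadeh et al. Studying a phase through the even and odd parts of a polynomial is classical in filter design, for instance for the maximally flat delay networks of Thomson (1949). The contribution here is the short argument that results from keeping $P$ as a product.

Section 2 fixes the model. Section 3 states the theorem and proves the one lemma it needs. Section 4 gives examples, and Section 5 concludes. Appendix A proves the theorem. Appendix B rederives the published HOSIDF magnitude formula, so that no outside result is required.

## 2. Preliminaries

### 2.1. Reset element

The GFORE with input $u_1$, scalar state $x_r$ and output $u_r$ is

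$$
\begin{cases}
\dot x_r=-\omega_r x_r+B_r u_1, & e_r(t)\neq0,\\
x_r(t^+)=A_\rho\,x_r(t), & e_r(t)=0,\\
u_r=C_r x_r+D_r u_1 .
\end{cases}
\tag{1}
$$

All parameters are real, and throughout the note

$$\omega_r>0,\qquad -1<A_\rho<1,\qquad C_rB_r\neq0. \tag{2}$$

The triggering signal $e_r$ is the response of a stable shaping filter $C_s$ to $u_1$. The *base linear system* is (1) with the jumps removed.

### 2.2. Higher-order describing functions

Let $u_1(t)=\sin\omega t$ with $\omega>0$ and $C_s(j\omega)\neq0$, and put $\varphi=\arg C_s(j\omega)$. In steady state the resets occur at $t_k=(k\pi-\varphi)/\omega$, and $|H_n(\omega)|$ denotes the amplitude of the $n$th harmonic of $u_r$. The even harmonics vanish. For odd $n\ge3$, the formula of Karbasizadeh and HosseinNia (2022, Eq. (4)), specialized to (1), gives

$$|H_n(\omega)|=\omega\,W_n(\omega)\,|\Upsilon(\omega)|, \tag{3}$$

where

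$$\Upsilon(\omega)=e^{j\varphi}\,(\omega\cos\varphi+\omega_r\sin\varphi), \tag{4}$$

$$W_n(\omega)=\frac{2|C_rB_r|}{\pi(\omega_r^2+\omega^2)\sqrt{\omega_r^2+n^2\omega^2}}\cdot\frac{(1-A_\rho)(1+E)}{1+A_\rho E},\qquad E=e^{-\pi\omega_r/\omega}. \tag{5}$$

The filter enters only through $\Upsilon$. Formula (3) is also the starting point of Hosseini et al. (2026).

## 3. Shaping Filters and the Slope of the HOSIDFs

**Definition 1** (Hosseini et al., 2026). For a fixed odd $n\ge3$, the low-frequency slopes of $\Upsilon$ and $H_n$ are

$$
\upsilon_0=\lim_{\omega\to0^+}\frac{d\log_{10}|\Upsilon(\omega)|}{d\log_{10}\omega},
\qquad
h_0=\lim_{\omega\to0^+}\frac{d\,20\log_{10}|H_n(\omega)|}{d\log_{10}\omega}.
$$

These are limits of derivatives, which asymptotic equivalence alone does not determine. For example, $\omega(1+\omega\sin(1/\omega))$ is equivalent to $\omega$ but has no limiting slope. The following lemma therefore uses an exact factorization.

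**Lemma 1.** *Assume (2). Suppose that $|\Upsilon(\omega)|=\omega^k g(\omega)$ for small $\omega>0$, where $g$ is positive and $C^1$ on some interval $[0,\varepsilon)$. Then $\upsilon_0=k$, and $h_0=20(k+1)$ for every odd $n\ge3$.*

**Proof.** The log-log derivative of $\omega^kg$ is $k+\omega g'/g$, which tends to $k$. The function $E$, extended by $E(0)=0$, is $C^1$ on $[0,\infty)$ with values in $[0,1)$. By (2) and (5), $W_n$ is therefore positive and $C^1$ on $[0,\infty)$, and the same calculation applies to $|H_n|=\omega^{k+1}\,W_n\,g$. ∎

**Theorem 1** (Hosseini et al., 2026). *Consider the element (1) under (2), with the shaping filter*

$$
C_s(s)=\frac{a(s/\omega_r)}{b(s/\omega_r)},\qquad a(z)=\sum_{k=0}^p a_kz^k,\qquad b(z)=\sum_{l=0}^p b_lz^l .
$$

*Here $p\ge1$, the coefficients are real, $b$ is Hurwitz, $a_0b_0\neq0$ and $a_pb_p\neq0$. Suppose that for $m=1,\dots,p$,*

$$
\mathrm{Eq}_m:\qquad \sum_{k+l=2m-2}(-1)^l a_kb_l\;+\sum_{k+l=2m-1}(-1)^l a_kb_l=0,
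$$

*where $0\le k,l\le p$ in both sums. Then, for every odd $n\ge3$,*

$$\upsilon_0=2p+1,\qquad h_0=20(\upsilon_0+1)=40(p+1)\ \mathrm{dB/dec}.$$

**Proof.** See Appendix A.

The original statement also excludes pole-zero cancellation in $C_s$. The proof does not use that assumption. It also gives the following converse.

**Corollary 1.** *Keep the hypotheses of Theorem 1 other than $\mathrm{Eq}_1,\dots,\mathrm{Eq}_p$. If $\mathrm{Eq}_m$ is the first of these equations to fail, then $h_0=40m$ dB/dec. Hence no filter in this class has a slope above $40(p+1)$ dB/dec, and that value occurs exactly when all $p$ equations hold.*

**Proof.** See Appendix A.

## 4. Illustrative Examples

By Appendix A, if the lowest odd power in $P(z)=(1+z)a(z)b(-z)$ is $z^{2m-1}$, then $h_0=40m$ dB/dec. One polynomial multiplication thus checks a design.

| $a(z)$ | $b(z)$ | $P(z)$ | $h_0$ (dB/dec) |
|---|---|---|---|
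| $1+6z$ | $1+7z$ | $1-43z^2-42z^3$ | 80 |
| $1+z+2z^2$ | $1+2z+2z^2$ | $1+z^2+2z^4+4z^5$ | 120 |
| $1+z+3z^2$ | $1+2z+2z^2$ | $1+2z^2-z^3+2z^4+6z^5$ | 80 |

The first row is the filter $C_{s_1}$ of Hosseini et al. (2026), and the slope agrees with the one they report. The second row satisfies both equations for $p=2$. The third satisfies $\mathrm{Eq}_1$ but not $\mathrm{Eq}_2$, and loses 40 dB/dec.

## 5. Conclusion

The shaping-filter equations remove every odd power of $(1+z)a(z)b(-z)$ except the leading one. The surviving power contributes $\omega^{2p+1}$ to each odd higher harmonic, and the reset mechanism contributes one more factor of $\omega$. Under the hypotheses of Theorem 1, all other factors are regular and nonzero at $\omega=0$, which gives the slope of $40(p+1)$ dB/dec.

## Appendix A. Proof of Theorem 1

Put $\nu=\omega/\omega_r$ and $P(z)=(1+z)\,a(z)\,b(-z)$. Since $a_0b_0\ne0$, the function $|a(j\nu)b(j\nu)|$ is positive and smooth near $\nu=0$. For small $\nu>0$, the number $C_s(j\omega)$ is a positive multiple of $a(j\nu)b(-j\nu)$, so $e^{j\varphi}=a(j\nu)b(-j\nu)/|a(j\nu)b(j\nu)|$. By (4),

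$$
|\Upsilon(\omega)|=\omega_r\left|\mathrm{Im}\{(1+j\nu)e^{j\varphi}\}\right|
=\omega_r\,\frac{|\mathrm{Im}\,P(j\nu)|}{|a(j\nu)\,b(j\nu)|}. \tag{A.1}
$$

Only the odd powers in $P$ contribute to $\mathrm{Im}\,P(j\nu)$. The coefficient of $z^{2m-1}$ in $P$ is the sum of the coefficients of $z^{2m-2}$ and $z^{2m-1}$ in $a(z)b(-z)$, which is the left side of $\mathrm{Eq}_m$. The only odd term of $P$ that survives is therefore its leading term $(-1)^pa_pb_pz^{2p+1}$, and

$$
|\Upsilon(\omega)|=\nu^{2p+1}\,\frac{\omega_r\,|a_pb_p|}{|a(j\nu)\,b(j\nu)|}. \tag{A.2}
$$

Since $a_pb_p\neq0$, Lemma 1 applies with $k=2p+1$. This gives $\upsilon_0=2p+1$ and $h_0=40(p+1)$. ∎

**Proof of Corollary 1.** Identity (A.1) does not use the coefficient equations. If $\mathrm{Eq}_m$ is the first to fail, then $\mathrm{Im}\,P(j\nu)=\nu^{2m-1}Q(\nu)$ for a real polynomial $Q$ with $Q(0)\neq0$. Lemma 1 applies with $k=2m-1$. ∎

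## Appendix B. Derivation of the HOSIDF Magnitude

This appendix only verifies the known formula (3). It splits the state into a base linear response and a decaying correction, as Kaczmarek et al. (2022) do.

The base linear steady state is $x_{\mathrm{bl}}(t)=B_r\,\mathrm{Im}\{e^{j\omega t}/(\omega_r+j\omega)\}$. At the reset instants,

$$
x_{\mathrm{bl}}(t_k)=(-1)^k\xi,\qquad \xi=-B_r\,\frac{\omega\cos\varphi+\omega_r\sin\varphi}{\omega_r^2+\omega^2}.
$$

The difference $q=x_r-x_{\mathrm{bl}}$ satisfies $\dot q=-\omega_rq$ between resets, so it is multiplied by $E$ over each half period. By the jump rule in (1), the numbers $q_k=(-1)^kq(t_k^+)$ obey

$$q_{k+1}=-A_\rho E\,q_k-(1-A_\rho)\,\xi .$$

Since $|A_\rho E|<1$, they converge to $q_*=-(1-A_\rho)\xi/(1+A_\rho E)$. In steady state, therefore, $q(t)=(-1)^kq_*e^{-\omega_r(t-t_k)}$ on $(t_k,t_{k+1}]$.

This function changes sign under a shift by half a period, so it has no even harmonics. The remaining part of the output, $C_rx_{\mathrm{bl}}+D_ru_1$, is a sinusoid of frequency $\omega$. Hence, for odd $n\ge3$,

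$$
|H_n(\omega)|=\frac{2\omega}{\pi}\,|C_rq_*|\left|\int_0^{\pi/\omega}e^{-(\omega_r+jn\omega)\tau}\,d\tau\right|
=\frac{2\omega\,|C_rq_*|\,(1+E)}{\pi\sqrt{\omega_r^2+n^2\omega^2}} .
$$

Substituting $q_*$ and $|\xi|=|B_r|\,|\Upsilon(\omega)|/(\omega_r^2+\omega^2)$ gives (3). ∎

## References

Clegg, J.C., 1958. A nonlinear integrator for servomechanisms. *Transactions of the AIEE, Part II* 77(1), 41–42.

Guo, Y., Wang, Y., Xie, L., 2009. Frequency-domain properties of reset systems with application in hard-disk-drive systems. *IEEE Transactions on Control Systems Technology* 17(6), 1446–1453.

Horowitz, I., Rosenbaum, P., 1975. Non-linear design for cost of feedback reduction in systems with large parameter uncertainty. *International Journal of Control* 21(6), 977–1001.

Hosseini, A., Kostić, D., HosseinNia, H., 2026. Revisiting the generalized first-order reset element with shaping filters. arXiv:2606.21478.

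Kaczmarek, M.B., Zhang, X., HosseinNia, S.H., 2022. Steady-state nonlinearity of open-loop reset systems. arXiv:2206.10275.

Karbasizadeh, N., Dastjerdi, A.A., Saikumar, N., HosseinNia, S.H., 2020. Band-passing nonlinearity in reset elements. arXiv:2009.06091.

Karbasizadeh, N., HosseinNia, S.H., 2022. Complex-order reset control system. arXiv:2205.01378.

Natu, A., Hu, X., HosseinNia, H., 2026. Integrating active damping with shaping-filtered reset tracking control for piezo-actuated nanopositioning. arXiv:2602.10724.

Nuij, P., Bosgra, O., Steinbuch, M., 2006. Higher-order sinusoidal input describing functions for the analysis of non-linear systems with harmonic responses. *Mechanical Systems and Signal Processing* 20(8), 1883–1904.

Saikumar, N., Heinen, K., HosseinNia, S.H., 2021. Loop-shaping for reset control systems: A higher-order sinusoidal-input describing functions approach. *Control Engineering Practice* 111, 104808.

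Thomson, W.E., 1949. Delay networks having maximally flat frequency characteristics. *Proceedings of the IEE, Part III* 96(44), 487–490.
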